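# The Basin of Defection in the Repeated Prisoner's Dilemma with Restarts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study replicator dynamics in the repeated Prisoner's Dilemma with trigger restarts, where agents follow action sequences of length $m$ and have discount factor $\gamma$. Russell, Leung and Turrini showed that the basin of pure defection has relative volume $O(1/H)$, where $H=1+\gamma+\dots+\gamma^{m-1}$. For any fixed payoffs $T>R>P>S$, we prove that this volume is at most $\exp(-(1-o(1))H\ln\ln H/\log_2H)$ as $H\to\infty$. We prove a matching lower bound, with the same leading constant in the exponent, if either $\gamma^m\ln H\to0$ or $T-S\ge\frac{17}{8}(R-P)$. The second condition includes the standard payoffs $(5,3,1,0)$. For all $m$ and $\gamma$, the volume is at least $e^{-O(H)}$. Hence it vanishes if and only if both $m\to\infty$ and $\gamma\to1$, and any fixed rate of accidental restarts keeps it bounded away from zero.

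**Keywords:** Cooperation, Social Dilemmas, Basins of Attraction, Replicator Dynamics

## 1 Introduction

In online markets and other open systems, an agent who cheats one partner can usually find another. Cooperation then depends on a fresh start being costly. Repeated games with restarts [1, 2] model this directly: partners follow a sequence of actions and return to its beginning whenever they disagree. An opening run of mutual defection, called the hazing period, can make later cooperation stable.

Permanent defection is stable too, so it matters how often a population ends up there. Let $\beta(m,\gamma)$ be the probability that the replicator dynamics converges to pure defection from a uniformly random initial state. The main theorem of Russell, Leung and Turrini [3, Theorem 6] states that $\beta\to0$ as $m\to\infty$ and $\gamma\to1$. Their proof compares pure defection with one rival sequence and gives $\beta=O(1/H)$, where $H=1+\gamma+\dots+\gamma^{m-1}$ is the effective horizon. It does not identify the true rate, show that both limits are needed, or decide whether the conclusion survives accidental restarts.

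**Contribution.** Fix payoffs $T>R>P>S$ and put
$$\Psi(H)=\frac{H\ln\ln H}{\log_2H}.$$
We show that, as $H\to\infty$,
$$\beta(m,\gamma)=\exp\big(-(1+o(1))\Psi(H)\big),\tag{1}$$
provided that $T-S\ge\frac{17}8(R-P)$ or $\gamma^m\ln H\to0$ (Theorem 13). The leading term does not depend on the payoffs. The upper bound in (1) needs neither condition (Theorem 5). For every payoff matrix, it is therefore the best bound in terms of $H$, to leading order in the exponent.

Under the weaker condition $T-S>\frac54(R-P)$, we determine $\ln\beta$ up to a constant factor. Without any condition, $\beta\ge e^{-O(H)}$ (Theorem 8). This gives the converse of the theorem in [3], and shows that its conclusion fails under a fixed rate of accidental restarts.

**Paper Structure.** Section 2 reviews related work and Section 3 sets out the model. Section 4 describes the tree structure of the game. Section 5 proves the bounds on the basin. Section 6 applies them to hazing periods and imperfect restarts, and Section 7 discusses what remains open.

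## 2 Related Literature

Trust-building periods were studied by Fujiwara-Greve and Okuno-Fujiwara [4] for partnerships that either player may end. Berker and Conitzer [1] considered the computation of optimal stable sequences with restarts, and Fleischmann, Fragkia and Berker [2] treated asymmetric play. The closest work is [3]. We take from it the model, the use of an invariant region to exclude defection, and the use of exponential variables to measure that region.

Dal Bó and Pujals [5] studied which strategies of the repeated Prisoner's Dilemma have basins that are large uniformly over the set of rivals. Hirota [6] bounds basins in bimatrix games from below using a first integral of a comparison system, extending invariants known for two-action games. We also use a first integral, in our case for two competing groups of sequences.

Two further ingredients have precedents. Lemma 2 is an instance of the subgame decomposition of replicator dynamics developed by Cressman [7]. Our sharp lower bound uses a slow unravelling of cooperation. In the finitely repeated dilemma, Nachbar [8] observed such unravelling numerically and Cressman [9] proved convergence to mutual defection. Here we must also bound its duration, because sequences that cooperate forever may invade while it takes place.

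## 3 Preliminaries

### 3.1 The Game

The stage payoffs are $g(C,C)=R$, $g(C,D)=S$, $g(D,C)=T$ and $g(D,D)=P$. A strategy is a sequence $s\in\{C,D\}^m$ whose last action is repeated forever. Let $0<\gamma<1$. If $s\ne u$ first disagree in round $r$, the payoffs of [3] are
$$A(s,u)=\frac{\sum_{i\le r}\gamma^{i-1}g(s_i,u_i)}{1-\gamma^r},\qquad A(s,s)=\sum_{i<m}\gamma^{i-1}g(s_i,s_i)+\frac{\gamma^{m-1}g(s_m,s_m)}{1-\gamma}.$$
Write $s_D=D^m$ for pure defection and $\mathcal C$ for the set of sequences ending in $C$. Set
$$\theta=\frac{T-P}{R-P}>1,\qquad\sigma=\frac{P-S}{R-P}>0,\qquad\Theta=\theta+\sigma,\qquad\delta=\Theta-1.$$
Let $H_r=\sum_{i=0}^{r-1}\gamma^i$, so that $H=H_m$. We have $H\le\min\{m,1/(1-\gamma)\}$, and $H\to\infty$ exactly when $m\to\infty$ and $\gamma\to1$.

Asymptotic statements refer to an arbitrary sequence of pairs $(m,\gamma)$ with $H\to\infty$. Implied constants may depend on the stage payoffs and on a parameter $\eta\in(0,1/4)$, which is held fixed until the end of each proof.

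### 3.2 Replicator Dynamics

The population shares evolve by
$$\dot x_s=x_s\big[(Ax)_s-x^TAx\big].$$
We write $x(B)=\sum_{s\in B}x_s$. Shares have bounded derivatives, so a share with a finite time integral tends to zero.

A uniform initial state is obtained by normalising a vector $Y$ of independent $\mathrm{Exp}(1)$ variables. For any partition of the sequences, the totals $Y(B)$ and the normalised restrictions $Y|_B/Y(B)$ are all independent, and the latter are uniform. The *trajectory on $B$* is the replicator trajectory of the game restricted to $B$, started at $Y|_B/Y(B)$. Volumes are normalised so that each simplex has volume one.

## 4 Repeated Games with Restarts: The Tree of Sequences

Replacing $A$ by
$$a=\frac{H\gamma^{1-m}}{R-P}\big((1-\gamma)A-P\big)$$
only rescales time. We use $a$ from now on. Substitution gives
$$a(s,u)=\frac H{H_r}\Big(\sum_{i<r:\,s_i=C}\gamma^{i-m}+\gamma^{r-m}\big(\theta\mathbf 1[s_r=D]-\sigma\mathbf 1[s_r=C]\big)\Big)\quad(s\ne u),\tag{2}$$
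$$a(s,s)=(1-\gamma^m)\sum_{i<m:\,s_i=C}\gamma^{i-m}+H\,\mathbf 1[s\in\mathcal C].\tag{3}$$

A *block of height $h$* consists of the $2^h$ sequences with a given prefix of length $m-h$. Let $B_h(s)$ be the one containing $s$, and put
$$F_j=B_j(s_D),\qquad E_j=F_{j+1}\setminus F_j,\qquad\omega_j=\frac{H\gamma^{-j}}{H_{m-j}}.$$
Thus $E_j$ consists of the sequences that first cooperate in round $m-j$, and $1=\omega_0\le\omega_1\le\cdots$. Replacing the first $C$ by $D$ defines a bijection $s\mapsto s'$ from $E_j$ to $F_j$, which maps blocks to blocks.

For $s,u\in F_n$, let $\ell_n(s,u)=\#\{0\le i<n:u\in B_i(s)\}$. This is the length of their common prefix after the opening $D^{m-n}$. Note that $\sum_{u\in F_n}\ell_n(s,u)<2^n$. The symbol $\epsilon_H$ denotes any error of absolute value at most $H^{-1+o(1)}$.

**Lemma 1.** *Let $0\le j<m$.*

(a) *If $s\in E_j$ and $u\in F_j$, then $a(s,u)=-\sigma\omega_j$ and $a(u,s)=\theta\omega_j$.*

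(b) *Within a block of height at most $j+1$, all payoffs are at least $-\sigma\omega_j$, and all mean payoffs $p^Tap$ are at least $-\sigma\omega_j/2$.*

(c) *If $s,u\in F_{j+1}$, then $a(s,u)\le\omega_j(\theta+\ell_{j+1}(s,u))+H\mathbf 1[s=u\in\mathcal C]$.*

(d) *If $s,u\in E_j$, then $a(s,u)\le a(s',u')+\omega_j$.*

(e) *If $n\le2\log_2H$, then $\omega_n=1+o(1)$. Up to errors $\epsilon_H$, the payoffs on $F_n$ take the following idealised values. Two sequences that share $i$ cooperations before disagreeing earn $i+\theta$ (the defector) and $i-\sigma$ (the cooperator). A sequence $s$ with $i$ cooperations before round $m$ earns $(1-\gamma^m)i+H\mathbf 1[s\in\mathcal C]$ against itself.*

*Proof.* Parts (a)–(c) are read from (2) and (3). For the mean payoff, note that diagonal entries are nonnegative and that one of $a(s,u)$ and $a(u,s)$ is positive when $s\neq u$. In (d), the difference is $H\gamma^{-j}/H_r$ with $r>m-j$, or $(1-\gamma^m)\gamma^{-j}$. Both are at most $\omega_j$. For (e), the bounds $1-\gamma\le1/H$ and $H_{m-n}\ge H-n$ show that all factors $\gamma^{i-m}$ and $H/H_r$ involved are $1+O(n/H)$. ∎

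Each block evolves internally on its own clock.

**Lemma 2.** *Along an interior trajectory on any block containing the block $B$, the conditional distribution on $B$ at time $t$ is the trajectory on $B$ at time $\int_0^tx(B)$.*

*Proof.* For $u\notin B$, the payoff $a(s,u)$ is the same for all $s\in B$. Hence $p=x|_B/x(B)$ satisfies $\dot p_s=x(B)\,p_s[(ap)_s-p^Tap]$. ∎

We next compare a block with its image under $s\mapsto s'$. Let $X$ be a positive vector on $F_n$ and fix $h<n$. For a block $B$ of height $h$ and $s\in B$, write $(aX)_s=\pi_B+e_s$, where
$$\pi_B=\sum_{u\notin B}a(s,u)X_u-\sigma\omega_hX(B),\qquad e_s=\sum_{u\in B}\big(a(s,u)+\sigma\omega_h\big)X_u\ge0.$$

**Lemma 3.** *Let $h\le j<n$ and $\rho\ge0$. Suppose that $X(Z)\le e^\rho X(Z')$ for all blocks $Z\subseteq E_j$ of height $h$. Then each such block $B$ satisfies*
$$\pi_B-\pi_{B'}\le\omega_jX(E_j)(\rho\lambda-\delta),\qquad\text{where }\lambda=\Theta+\max_{s\in E_j}\sum_{i=h}^j\frac{X(B_i(s))}{X(E_j)}.$$

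*Proof.* Fix $s\in B$. For $Z\ne B$, put $c_Z=a(s',u')/\omega_j+\sigma$ with $u\in Z$. Put $c_B=\sigma(1-\omega_h/\omega_j)$. By Lemma 1(b,c), $c_Z\ge0$ and $\sum_Zc_ZX(Z)\le\lambda X(E_j)$. Opponents outside $F_{j+1}$ contribute equally to $\pi_B$ and $\pi_{B'}$. By Lemma 1(a,d),
$$\begin{aligned}\frac{\pi_B-\pi_{B'}}{\omega_j}&\le\sum_Z(c_Z-\sigma+1)X(Z)-\sigma X(F_j)-\sum_Z(c_Z-\sigma)X(Z')-\theta X(E_j)\\&=-\delta X(E_j)+\sum_Zc_Z\big(X(Z)-X(Z')\big).\end{aligned}$$
Finally, $X(Z)-X(Z')\le(1-e^{-\rho})X(Z)\le\rho X(Z)$. ∎

## 5 Convergence to Defection

We first bound the basin from above. We then show when early cooperators are eliminated, which gives a general lower bound. Finally, we construct initial states that match the upper bound.

### 5.1 Longer Horizons Make Defection Rare

Let $n$ be the largest integer with $2^n\le\eta H/(4\Theta+4)$. On $F_n$, put $w(s,u)=\omega_n(\Theta+\ell_n(s,u))$. For large $H$,
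$$\sum_{u\in F_n}w(s,u)\le\eta H/2.\tag{4}$$
We weigh the best self-payoff in $\mathcal C$ against the payoff that the other sequences can supply:
$$\mu(x)=H\max_{s\in F_n\cap\mathcal C}x_s,\qquad\nu(x)=\max_{s\in F_n}\sum_{u\in F_n\setminus\mathcal C}w(s,u)x_u.$$

**Proposition 4.** *For large $H$, interior trajectories on $F_n$ preserve the inequality $\nu\le(1-\eta)\mu$.*

*Proof.* Let $f_s=(ax)_s+\sigma\omega_n$. By Lemma 1(c) and (4), every $u\notin\mathcal C$ has $f_u\le\nu+\eta\mu/2$. By Lemma 1(b) and (3), a sequence attaining the maximum in $\mu$ has $f_s\ge\mu$. Both $\ln\mu$ and $\ln\nu$ are locally Lipschitz in time, so almost everywhere
$$\frac d{dt}\ln\frac\nu\mu\le\nu-(1-\eta/2)\mu.$$
Thus $\nu/\mu$ decreases whenever it is below $1-\eta/2$. ∎

**Theorem 5.** *For any fixed payoffs $T>R>P>S$, as $H\to\infty$,*
$$\beta(m,\gamma)\le\exp\big(-(1-o(1))\Psi(H)\big).$$

*Proof.* If the population converges to $s_D$, then so does its conditional distribution on $F_n$. At $s_D$ we have $\mu=0<\nu$. Lemma 2 and Proposition 4 therefore force $\nu(Y)>(1-\eta)\mu(Y)$. With $y=(1-\eta)\ln\ln H$, it follows that
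$$\beta\le\Pr[\mu(Y)<Hy]+\Pr[\nu(Y)>(1-\eta)Hy].$$
The first term is at most $\exp(-2^{n-1}e^{-y})$. Here $2^{n-1}e^{-y}$ has order $H/(\ln H)^{1-\eta}$, which grows faster than $\Psi(H)$.

For the second term, put $z=(1-\eta)/(\omega_n(\Theta+n))$, so that $zw(s,u)\le1-\eta$. Since $-\ln(1-t)\le t/\eta$ on $[0,1-\eta]$, (4) gives
$$\mathbb E\exp\Big(z\sum_uw(s,u)Y_u\Big)=\prod_u\frac1{1-zw(s,u)}\le e^{zH/2}.$$
By Markov's inequality and a union bound over $s$, the second term is at most
$$2^n\exp\big(-zH((1-\eta)y-\tfrac12)\big)=\exp\big(-((1-\eta)^3+o(1))\Psi(H)\big).$$
Now let $\eta\to0$. ∎

### 5.2 Eliminating Early Cooperators

A lower bound has to control all $2^m$ sequences, and $m$ may be arbitrarily large compared with $H$. The next lemma is uniform in $m$ and $\gamma$.

**Lemma 6.** *There is $\kappa\in(0,1/3)$, depending only on the stage payoffs, with the following property. Let $1/\kappa\le j<m$ and $h=j-\lceil\sqrt j\rceil$. Suppose that*

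- *$Y(B)\ge(1-\kappa)2^h$ for all blocks $B\subseteq F_{j+1}$ of height $h$;*
- *$Y(B)\le(1+\kappa)2^h$ for those contained in $E_j$;*
- *$HY_s\le\kappa2^j$ for all $s\in E_j$.*

*Then $x(E_j)\to0$ along the trajectory on $F_{j+1}$.*

*Proof.* Divide all payoffs by $\omega_j\ge1$. Define the clocks $\tau=\int x(E_j)$ and $\tau'=\int x(F_j)$, and the constants
$$\xi=\frac{\delta}{16e^2(\Theta+5)},\qquad\tau_0=\frac8{\sigma\xi}.$$

*Step 1: $E_j$ stays spread out until its clock reaches $\tau_0$.* Let $p(\tau)$ be the trajectory on $E_j$, and let $G(\tau)=\max_sp_s(\tau)/p_s(0)\ge1$. The hypotheses give $p(B_i(s))\le2G\,2^{i-j}$ for $h\le i\le j$, and $Hp_s\le2G\kappa$. In the notation of Lemma 3,
$$\lambda\le\Theta+\sum_{l\ge0}\min\{1,2G2^{-l}\}\le\Theta+4+2\ln G.$$
Put $\kappa'=2(\Theta+j+1)2^{h-j}+2\kappa$. This tends to zero with $\kappa$, uniformly in $j\ge1/\kappa$. Lemma 1(b,c) gives, for $s\in E_j$,
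$$e_s\le G\kappa'x(E_j),\qquad\frac d{d\tau}\ln p_s\le(ap)_s+\sigma\le\lambda+G\kappa'.$$
While $G\kappa'\le1$, Gronwall's inequality yields $\Theta+5+2\ln G\le(\Theta+5)e^{2\tau}$. So, for small enough $\kappa$,
$$\lambda\le(\Theta+5)e^{2\tau}\quad\text{and}\quad e_s\le\tfrac\delta4x(E_j)\qquad\text{whenever }\tau\le\tau_0.\tag{5}$$

*Step 2: a comparison with some room to spare.* Consider the auxiliary trajectory obtained by multiplying the initial weights on $E_j$ by $e^\xi$. The trajectories on $E_j$ and on $F_j$ are unchanged, so (5) still holds. Let $\rho$ be the positive part of $\max_B\ln(x(B)/x(B'))$, taken over blocks $B\subseteq E_j$ of height $h$. For small $\kappa$, initially $\rho\le2\xi$.

While $\rho\lambda\le\delta/4$ and $\tau\le\tau_0$, Lemma 3 and (5) give
$$\frac d{dt}\ln\frac{x(B)}{x(B')}\le-\frac\delta2x(E_j),\qquad\text{and hence}\qquad\rho\le(2\xi-\delta\tau/2)_+.$$
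This implies $\rho\lambda\le\delta/8$ for $\tau\le1$, and $\rho=0$ for $\tau\ge1$. By continuity, the bound on $\rho$ holds as long as $\tau\le\tau_0$. During this period $x(E_j)\le2x(F_j)$, so $\tau\le2\tau'$. Since $\tau+\tau'=t$, the auxiliary clock $\tau'$ reaches $\tau_0/2$.

*Step 3: a first integral.* Let $v_E$ and $v_F$ be the mean payoffs along the trajectories on $E_j$ and $F_j$. Define
$$I_E(\tau)=\int_0^\tau(v_E-\theta),\quad I_F(\tau')=\int_0^{\tau'}(v_F+\sigma),\quad J_E(\tau)=\int_0^\tau e^{-I_E},\quad J_F(\tau')=\int_0^{\tau'}e^{-I_F}.$$
By Lemmas 1(a) and 2, $x(E_j)/x(F_j)=\zeta e^{I_E(\tau)-I_F(\tau')}$, where $\zeta$ is the initial ratio. Integrating gives
$$J_E(\tau)=\zeta J_F(\tau').\tag{6}$$
Let $\zeta$ refer to the original trajectory. Applying (6) to the auxiliary one gives $J_E(\infty)\ge e^\xi\zeta J_F(\tau_0/2)$. Since $v_F+\sigma\ge\sigma/2$,
$$J_F(\infty)-J_F(\tau')\le\frac2\sigma e^{-I_F(\tau')}\le\frac2{\sigma\tau'}J_F(\tau').$$
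Hence $J_F(\infty)\le(1+\xi/2)J_F(\tau_0/2)$, and so $\zeta J_F(\infty)<J_E(\infty)$. By (6), the clock $\tau$ of the original trajectory is bounded. Therefore $x(E_j)\to0$. ∎

We can impose these hypotheses at all high levels together.

**Definition 1.** Let $k\le n\le m$ and $y\geq1$. The vector $Y$ is *$(k,n,y)$-regular* if, for every $i$ with $k\le i<m$:

- $Y_s\le y+(i-n)_+$ for all $s\in E_i$;
- every block $B\subseteq E_i$ of height $\lceil2i/3\rceil$ satisfies $\big|Y(B)/|B|-1\big|\le1/y$ and $\sum_{s\in B}Y_s^2\le3|B|$.

Regularity does not involve the coordinates in $F_k$.

**Lemma 7.** *There is $y_0$, depending only on the stage payoffs, such that the following hold whenever $y\ge y_0$ and $2^k\ge y^9$.*

(a) *$Y$ is $(k,n,y)$-regular with probability at least $(1-O(1/y))\exp(-10\cdot2^ne^{-y})$, where the first factor is at least $1/2$.*

(b) *Suppose that $Y$ is regular and $2^n\ge y_0Hy$. Suppose also that $Y(B)\ge(1-1/y)|B|$ for $B=F_k$ and for all blocks $B\subseteq F_k$ of height at least $n-\lceil\sqrt n\rceil$. Then $x(F_n)\to1$ in the full game.*

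*Proof.* (a) The bounds on individual coordinates hold with probability at least
$$\exp\Big(-2\sum_{i\geq0}2^ie^{-y-(i-n)_+}\Big)\ge\exp(-10\cdot2^ne^{-y}).$$
Conditionally on these bounds, the coordinates are independent. Their means are within $1/(2y)$ of $1$, their second moments are at most $2$, and their fourth moments are at most $24$. By Chebyshev's inequality, a block $B$ fails with probability $O(y^2/|B|)$. Summing over blocks and levels gives $O(y^2\sum_{i\ge k}2^{-i/3})=O(1/y)$.

(b) Let $n\le j<m$ and $h=j-\lceil\sqrt j\rceil$. For large $y_0$, we have $j,y_0\ge1/\kappa$ and $h\ge\max\{\lceil2j/3\rceil,n-\lceil\sqrt n\rceil\}$. A block of height $h$ in $F_{j+1}$ either lies in $F_k$, or is a union of blocks from Definition 1 and possibly $F_k$. Moreover, $H(y+j-n)\le Hy2^{j-n}\le\kappa2^j$. Thus Lemma 6 applies at level $j$. Use it for $j=m-1,\dots,n$, together with Lemma 2. ∎

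**Theorem 8.** *For any payoffs $T>R>P>S$, there is $c_0$ such that $\beta(m,\gamma)\ge e^{-c_0H}$ for all $m\ge1$ and $\gamma\in(0,1)$. Consequently, $\beta\to0$ along a sequence of pairs $(m,\gamma)$ if and only if $m\to\infty$ and $\gamma\to1$.*

*Proof.* Let $n$ be the least integer with $2^n\ge y_0^9H$, or let $n=m$ if that is smaller. Put $M_1=2+4(H+(\theta+2)2^n)/\sigma$. Require that $Y$ be $(n,n,y_0)$-regular, which is vacuous if $n=m$. Require also that $Y_{s_D}\ge M_1$ and that $1\le Y_s\le2$ on $F_n\setminus\{s_D\}$. These independent events have joint probability at least $e^{-O(H)}$.

On $F_n$, suppose that $x_u\le2x_{s_D}/M_1$ for all $u\ne s_D$, as holds initially. For $s\in E_j$ with $j<n$, Lemma 1(a,c) and $a(s_D,\cdot)\ge0$ give
$$(ax)_s-(ax)_{s_D}\le\omega_jx_{s_D}\Big(-\sigma+\frac{2(H+(\theta+2)2^n)}{M_1}\Big)\le-\frac\sigma2x_{s_D}.$$
The supposition therefore persists, and the trajectory on $F_n$ converges to $s_D$. If $n<m$, Lemmas 7(b) and 2 extend this to the full game. The last assertion follows from this bound and Theorem 5. ∎

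### 5.3 A More Likely Route to Defection

The last proof gave $s_D$ an initial weight of order $H$. Less weight is needed if it goes to sequences that cooperate for about $\log_2H$ rounds and then defect, because they earn more from each other. Such a group can displace its rivals and afterwards unravel to $s_D$. We begin with the displacement.

Let $v(\tau)$ be the mean payoff along the trajectory on $F_k$, and put
$$I(\tau)=\int_0^\tau(v+\sigma\omega_k),\qquad J=\int_0^\infty e^{-I(\tau)}\,d\tau.$$
Lemma 1(b) gives $I'\ge\sigma/2$, so $J$ is finite.

**Lemma 9.** *Let $y=(1+\eta)\ln\ln H$, let $n$ be the least integer with $2^n\ge Hy^2$, and let $k\le(1-\eta/2)\log_2H$. Suppose that $Y$ is $(k,n,y)$-regular, that $Y(F_k)\ge2^k$, and that*
$$HyJ\le(1-\eta)Y(F_k).$$
*If $H$ is large, then $x(F_k)\to1$ along the trajectory on $F_n$.*

*Proof.* On $F_n$, starting from $X(0)=Y$, solve
$$\dot X_s=X_s\big[(aX)_s-\phi\big],\qquad\phi=\theta\sum_{i=k}^{n-1}\omega_iX(E_i)-\sigma\omega_kM,\qquad M=X(F_k).$$
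Then $X/X(F_n)$ is the replicator trajectory at time $\int X(F_n)$, and the clock of $F_k$ is $\tau=\int M$. We have $\dot M=M^2(v+\sigma\omega_k)$. Hence $M=Y(F_k)e^{I(\tau)}$ and $t=Y(F_k)^{-1}\int_0^\tau e^{-I}$. Thus $M$ and $\tau$ diverge as $t$ increases to
$$t_*=J/Y(F_k)\le(1-\eta)/(Hy).$$
It suffices to show that the coordinates outside $F_k$ stay bounded on $[0,t_*)$.

Put $L=\lceil\sqrt y\rceil$, $h=n-L$, $G=3/\eta$ and $\rho=y^{-3/4}$. For large $H$, we have $h\ge\max\{k,\lceil2n/3\rceil\}$. Consider an initial time interval on which
$$X_s\le GY_s\ \ (s\notin F_k),\qquad X(B)\le e^\rho X(B')\ \ (B\ne F_h\text{ a block of height }h).\tag{7}$$
These inequalities are strict at time zero, by regularity. We show that both can be improved on the interval.

We have $\lambda\le\Theta+L$ at every level, so $\rho\lambda\le\delta$. Lemma 3 gives $\pi_B\le\pi_{B'}$. Iterating the map $B\mapsto B'$ yields $\pi_B\le\pi_{F_h}\le\phi$. Set
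$$\Xi=2Gy(\Theta+L+1)2^h,\qquad\text{so that}\qquad\Xi t_*=O(y^2L2^{-L})=o(1/y).$$
For $s\notin F_h$, Lemma 1(c,e) and $\sum_{u\in B_h(s)}\ell_n(s,u)\le(L+1)2^h$ give $e_s\le HX_s+\Xi$. For $s\in F_h\setminus F_k$, Lemma 1(a) and the same estimate give
$$(aX)_s-\phi\le\sum_{u\in F_h\setminus F_k}a(s,u)X_u\le HX_s+\Xi.$$
So $\dot X_s\le X_s(HX_s+\Xi)$ for every $s\notin F_k$. Since $HY_st_*\le1-\eta$,
$$X_s\le\frac{Y_se^{\Xi t_*}}{1-HY_st_*e^{\Xi t_*}}\le\frac2\eta Y_s.$$

Next put $\Gamma_B=\exp\int_0^t(\pi_B-\phi)$, so that $\Gamma_B\le\Gamma_{B'}$. Since $e_s\ge0$,
$$X(B')\ge\Gamma_{B'}Y(B')\ge\Gamma_{B'}(1-1/y)2^h.$$
For $s\in B\ne F_h$, we have $\int_0^te_s\le\Xi t_*+GY_s/y$. Convexity gives $e^{GY_s/y}\le1+e^GY_s/y$. The second-moment condition in Definition 1 now yields
$$X(B)\le\Gamma_B\big(1+O(1/y)\big)2^h.$$
Thus $X(B)/X(B')\le1+O(1/y)<e^\rho$. By continuity, (7) holds on all of $[0,t_*)$. ∎

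It remains to find enough states on $F_k$ that have small $J$ and converge to $s_D$. Define
$$U^*=\max_{N\ge0}\frac{N(1-N)}{2N+\Theta-1}=\frac{\Theta-\sqrt{\Theta^2-1}}2,\qquad b=\Theta-1-U^*.$$
The number $b$ increases with $\Theta$. It equals $0$ at $\Theta=5/4$ and $1$ at $\Theta=17/8$. We work in either of two cases:

- **Case I:** $\gamma^m\ln H\to0$. Put $\chi=1$.
- **Case II:** $\Theta>5/4$. Put $\chi=\max\{1,\log_2(1+1/b)\}$.

Set
$$K=\Big\lfloor\frac{1-\eta}\chi\log_2H\Big\rfloor,\qquad d=\lceil\log_2K\rceil+4,\qquad k=K+d,\qquad\bar t=H^{1-\eta/2}.$$
Then $2^k\le H^{1-\eta+o(1)}$. Describe a sequence in $F_k$ by its last $k$ actions. Partition $F_k$ into the blocks $Q_i$ with prefix $C^iD$, for $0\le i<K$, and the block $Q_K$ with prefix $C^K$. Let $s^{(i)}=C^iD^{k-i}\in Q_i$, so that $s^{(0)}=s_D$.

Put $\delta_0=\min\{\sigma/2,U^*\}$. Call $i$ *robust* if $\sigma-\gamma^mi\ge\delta_0$, and *fragile* otherwise. The index $0$ is robust, and the fragile indices form a final interval. In Case I there are no fragile indices for large $H$. For fragile $i$ we use a mixed state in place of $s^{(i)}$.

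**Lemma 10.** *In Case II, let $i$ be fragile and $H$ be large. There is a rest point supported on $B_d(s^{(i)})\setminus\mathcal C$ with mean payoff $i-\sigma+U+\epsilon_H$, where $0\le U\le U^*$.*

The proof is an explicit recursion, given in Appendix A.

**Lemma 11.** *In either case, let $H$ be large and $0\le i\le K$. Write the mean payoff along the trajectory on $Q_i$ as $i-\sigma+U_i(\tau)$. On a set of initial states of volume at least $\exp(-H^{1-\eta/2+o(1)})$, the following hold.*

(a) *If $i$ is robust, then $\delta_0/2\le U_i(\tau)\le\sigma+o(1)$ for all $\tau$, and the trajectory converges to $s^{(i)}$.*

(b) *If $i$ is fragile, then $-1/\bar t\le U_i(\tau)\le U^*+o(1)$ for $\tau\le\bar t$.*

*Proof.* Let $W=\{s^{(i)}\}$ in (a), and $W=B_d(s^{(i)})$ in (b). Put $\zeta=x(Q_i\setminus W)/x(W)$ and require $\zeta(0)\le H^{-3}$. This has probability at least $H^{-O(2^k)}$, since it holds when $Y(W)\ge1$ and all other coordinates are at most $H^{-4}$.

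Let $v_W$ be the mean payoff within $W$. All payoffs are $O(H)$, and each sequence in $Q_i\setminus W$ earns $i-\sigma+\epsilon_H$ against $W$. So the mean payoff in $Q_i$ is $v_W+O(H\zeta)$. Unless $W=Q_i$, in which case $\zeta=0$,
$$\frac d{d\tau}\ln\zeta\le i-\sigma-v_W+\epsilon_H+O(H\zeta).\tag{8}$$
In (a), $v_W=i-\sigma+(\sigma-\gamma^mi)+\epsilon_H$. By (8), $\zeta$ decreases exponentially, and the claim follows.

In (b), let $p^*$ be the rest point from Lemma 10. Within $\ell^1$-distance $H^{-3}$ of $p^*$, the replicator field on $W$ has Lipschitz constant $O(\ln H)$. Indeed, all payoffs are $O(\ln H)$ apart from the diagonal term $H$ on $\mathcal C$. That term enters only through $Hp_s^2$ with $s\in\mathcal C$, and here $p(\mathcal C)\le H^{-3}$.

Require the initial distribution on $W$ to lie within $2r$ of $p^*$, where $r=\exp(-\bar t\ln^2H)$. This set contains the image of the simplex under $p\mapsto(1-r)p^*+rp$. Its volume is therefore at least $r^{2^d}\geq\exp(-H^{1-\eta/2+o(1)})$. By Gronwall's inequality and Lemma 2, the distribution on $W$ stays within $H^{-3}$ of $p^*$ for $\tau\le\bar t$. Hence $v_W=i-\sigma+U+\epsilon_H$. Since $\epsilon_H\bar t\to0$, (8) keeps $\zeta\le2H^{-3}$ on this interval, which proves (b). ∎

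**Proposition 12.** *In either case, for large $H$, there is a set of states on $F_k$ of volume at least $\exp(-H^{1-\eta/3})$ from which the trajectory converges to $s_D$ and $J\le(1+o(1))/K$.*

*Proof.* Write $x_i=x(Q_i)$. Require the conditional distributions to lie in the sets of Lemma 11, and require $H^{-4}\le x_i(0)\le H^{-2}$ for $i<K$. The last condition holds if $|Q_i|Y_s\in[H^{-3},2H^{-3}]$ on each $Q_i$ with $i<K$, and $|Q_K|Y_s\in[1,2]$ on $Q_K$. It therefore has probability at least $H^{-O(2^k)}$. The shares $x_i(0)$ are independent of the conditional distributions, so the volume bound follows.

For $t\le K^{-1/2}$, the average payoff of each $Q_i$ is $O(K)$. Hence $\sum_{i<K}x_i\le KH^{-2}e^{O(\sqrt K)}=o(1/K)$, and $v\ge K-O(1)$. Using $I'\ge\sigma/2$ afterwards, we obtain
$$J\le\frac1{K-O(1)}+\frac2\sigma e^{-\sqrt K+O(1)}=\frac{1+o(1)}K.$$

To prove convergence, put $t_i=\int_0^tx_i$ and $\Sigma_i=\sum_{l\ge i}t_l$, with $\Sigma_{K+1}=0$. Work up to the first time, if any, at which a fragile clock $t_i$ reaches $\bar t$. For $i\geq1$, the blocks $Q_i$ and $Q_{i-1}$ earn exactly the same against each $Q_l$ with $l<i-1$. Lemma 1(e) therefore gives
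$$\frac d{dt}\ln\frac{x_i}{x_{i-1}}=-(U_{i-1}+\epsilon_H)x_{i-1}-(\Theta-1-U_i+\epsilon_H)x_i+(1+\epsilon_H)\sum_{l>i}x_l.$$
By Lemma 11, $\Theta-1-U_i+\epsilon_H\ge b_i$, where $b_i=(\theta-1)/2$ for robust $i$ and $b_i=b-o(1)$ for fragile $i$. Thus
$$x_ie^{b_it_i}\le H^4e^{(1+o(1))\Sigma_{i+1}}\;x_{i-1}\exp\Big(-\int_0^t(U_{i-1}+\epsilon_H)x_{i-1}\Big).$$
The product of the last two factors has time integral at most $3/\delta_0$ if $i-1$ is robust, and at most $e^2\bar t$ if it is fragile. Both bounds are below $H$. Since $\Sigma_{i+1}$ is nondecreasing, integration gives $e^{b_it_i}\le1+b_iH^5e^{(1+o(1))\Sigma_{i+1}}$. Consequently,
$$b_it_i\le(1+o(1))\Sigma_{i+1}+6\ln H\qquad(1\le i\le K).\tag{9}$$

For fragile $i$, (9) gives $\Sigma_i\le(1+1/b+o(1))\Sigma_{i+1}+O(\ln H)$. The fragile indices form a final interval, so their clocks sum to at most
$$O(\ln H)\,\big(1+1/b+o(1)\big)^K\le H^{1-\eta+o(1)}<\bar t.$$
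No fragile clock ever reaches $\bar t$, and (9) holds for all time. By downward induction, $t_i$ is bounded for every $i\ge1$. Hence $x_0\to1$, and Lemmas 2 and 11(a) give convergence to $s_D$. ∎

We can now match the upper bound.

**Theorem 13.** *Fix payoffs $T>R>P>S$, and let $m\to\infty$ and $\gamma\to1$.*

(a) *If $T-S\ge\frac{17}8(R-P)$, or if $\gamma^m\ln H\to0$, then*
$$\ln\frac1{\beta(m,\gamma)}=(1+o(1))\,\frac{H\ln\ln H}{\log_2H}.$$

(b) *If $T-S>\frac54(R-P)$, then, with $\chi$ as in Case II,*
$$(1-o(1))\Psi(H)\le\ln\frac1{\beta(m,\gamma)}\le(\chi+o(1))\Psi(H).$$

*Proof.* Work in Case I or II, with $k$ and $K$ as above and with $y$ and $n$ as in Lemma 9. Put
$$M_1=\frac{Hy}{(1-2\eta)K}=\Big(\frac{(1+\eta)\chi}{(1-\eta)(1-2\eta)}+o(1)\Big)\Psi(H).$$
Consider three independent events.

1. $Y$ is $(k,n,y)$-regular. Since $2^ne^{-y}=O(Hy^2/(\ln H)^{1+\eta})$, Lemma 7(a) shows that this has probability $e^{-o(\Psi(H))}$.
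2. The normalised restriction of $Y$ to $F_k$ lies in the set of Proposition 12. This also has probability $e^{-o(\Psi(H))}$.
3. $Y(F_k)\ge M_1$. This has probability at least $e^{-M_1}$.

On their intersection, for large $H$, we have $Y(F_k)\ge2^k$ and
$$HyJ\le(1+o(1))(1-2\eta)M_1\le(1-\eta)Y(F_k).$$
By Lemma 9, Proposition 12 and Lemma 2, the trajectory on $F_n$ converges to $s_D$. Lemma 7(b) applies, because $2^n\ge y_0Hy$ and $k<n-\lceil\sqrt n\rceil$. So the full trajectory converges to $s_D$.

Thus $\ln(1/\beta)\le M_1+o(\Psi(H))$. Letting $\eta\to0$ gives $\ln(1/\beta)\le(\chi+o(1))\Psi(H)$, and Theorem 5 gives the other inequality. Under either hypothesis of (a) we may take $\chi=1$. ∎

## 6 Hazing Periods and Accidental Restarts

### 6.1 The Length of the Hazing Period

The simulations in [3] indicate that long hazing periods have the largest basins. Lemma 7 shows that, typically, the surviving sequences haze for all but logarithmically many of their $m$ steps.

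**Corollary 14.** *For any fixed payoffs there is a constant $c_1$ such that, with probability $1-o(1)$ as $H\to\infty$, the total share of sequences that cooperate within the first $m-\log_2(H\ln H)-c_1$ rounds tends to zero.*

*Proof.* Take $y=2\ln H$, let $n$ be the least integer with $2^n\ge y_0Hy$, and put $k=\lfloor n/2\rfloor$. By Lemma 7(a) and Chebyshev's inequality, with probability $1-o(1)$ the vector $Y$ is regular and $Y(F_k)\ge(1-1/y)2^k$. Lemma 7(b) then gives $x(F_n)\to1$. ∎

### 6.2 Imperfect Restarts

Suppose that play also restarts with probability $\varepsilon\in(0,1)$ after each round of agreement, and put $q=\gamma(1-\varepsilon)$. The resulting payoff matrix, computed in [3, Appendix A], is $(1-q)/(1-\gamma)$ times the matrix $A$ with discount factor $q$. The basin of defection therefore has volume $\beta^\varepsilon(m,\gamma)=\beta(m,q)$. Whether it vanishes as $m\to\infty$ and $\gamma\to1$ was left undecided in [3].

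**Corollary 15.** *For any fixed payoffs, $\beta^\varepsilon(m,\gamma)\ge e^{-c_0/\varepsilon}$ for all $m$ and $\gamma$. Moreover, the lower and upper limits of $\ln(1/\beta^\varepsilon)$ as $m\to\infty$ and $\gamma\to1$ are both $(1+o(1))\Psi(1/\varepsilon)$ as $\varepsilon\to0$.*

*Proof.* The effective horizon is now $H=\sum_{i<m}q^i\le1/\varepsilon$, so Theorem 8 gives the first claim. For the second, choose for each $\varepsilon$ a pair $(m,\gamma)$ such that $\ln(1/\beta^\varepsilon)$ is within $1$ of the limit in question, $|H-1/\varepsilon|\le1$, and $q^m\le\varepsilon$. Then $q^m\ln H\to0$ as $\varepsilon\to0$, and Theorem 13(a) applies. ∎

## 7 Discussion

Under trigger restarts, the basin of pure defection is almost exponentially small in the effective horizon. Longer sequences alone do not make it vanish, since discounting and accidental restarts both cap that horizon. The initial states that give the sharp rate in Theorem 13(a) contain very few pure defectors. They contain a group of temporary cooperators, which displaces the permanent cooperators and then unravels.

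Some cases remain open when $\gamma^m\ln H$ does not tend to zero. For $\frac54<\frac{T-S}{R-P}<\frac{17}8$, we obtain the order of $\ln(1/\beta)$ but not its leading constant. For $\frac{T-S}{R-P}\le\frac54$, we only place it between $(1-o(1))\Psi(H)$ and $c_0H$. Our results concern uniformly random initial states in an infinite population, and we have not classified the limits of trajectories outside the basin of defection.

## Appendix A: Construction of the Rest Points

*Proof of Lemma 10.* We assign a rest point to every block of positive height inside $B_d(s^{(i)})$, by induction on the height. At height one, take the sequence ending in $D$.

For a higher block, suppose that its $C$-half and $D$-half carry rest points with mean payoffs $v_C$ and $v_D$. Let $c_C$ and $c_D$ be the payoffs that the respective halves earn against each other. Put
$$N=(c_C-v_D)_+,\qquad\alpha=c_D-v_C.$$
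Provided that $\alpha>0$, give the $C$-half weight $z=N/(N+\alpha)$. If $N=0$, this is the rest point of the $D$-half, with mean payoff $v=v_D$. If $N>0$, then $zv_C+(1-z)c_C=zc_D+(1-z)v_D$. The mixture is then a rest point with mean payoff
$$v=c_D-\frac{\alpha\,(N+c_D-c_C)}{N+\alpha}.\tag{A1}$$

First run the construction with the idealised payoffs of Lemma 1(e). For a block of height $j$ whose prefix contains $l\ge i$ cooperations, write the mean payoff as $l-\sigma+V_j(l)$, and put $N_j(l)=(-V_j(l))_+$. We claim that $V_j(l)\le U^*$ and that $N_j(l)$ is nondecreasing in $l$. This holds for $V_1(l)=\sigma-\gamma^ml$, because $i$ is fragile.

Assume the claim at height $j$. Then $\alpha=\Theta-1-V_j(l+1)\ge b>0$. Write $N=N_j(l)$ and $N'=N_j(l+1)\ge N$. If $N=0$, then $V_{j+1}(l)=V_j(l)$. Otherwise,
$$V_{j+1}(l)=\frac{N(1-N')}{N+N'+\Theta-1}\le\frac{N(1-N)}{2N+\Theta-1}\le U^*.$$
In both cases,
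$$N_{j+1}(l)=\frac{N\,(N'-1)_+}{N+(N'-1)_++\Theta}.\tag{A2}$$
This is nondecreasing in $N$ and $N'$, which completes the induction.

Equation (A2) also gives $N_{j+1}(l)\le N_j(l+1)/2$. Since $N_1(l)\le l$, we obtain $N_{d-1}(i+1)\le2^{2-d}(K+d)\le1$. One more application of (A2) gives $N_d(i)=0$. Thus $U=V_d(i)$ lies in $[0,U^*]$.

Now run the construction with the true payoffs. The value $v$ is a continuous function of $(v_C,v_D,c_C,c_D)$. It equals $v_D$ when $N=0$ and is given by (A1) otherwise. On the convex region where $\alpha\ge b/2$ and $0\le c_D-c_C\le2\Theta$, its partial derivatives are bounded by a constant depending only on the stage payoffs. The idealised and true payoffs differ by $\epsilon_H$, and each level multiplies the error by at most a constant. After $d=O(\ln\ln H)$ levels, the error is still at most $H^{-1+o(1)}$. In particular, the true construction stays in this region and is well defined at every level. It produces an exact rest point supported outside $\mathcal C$, with mean payoff $i-\sigma+U+\epsilon_H$. ∎
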